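\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pmin}{p_{\min,Q}}
\newcommand{\pmax}{p_{\max,Q}}
\newcommand{\pput}{p_{\mathrm{put}}^{(r)}}
\newcommand{\psch}{p_{\mathrm{sch}}^{(r)}}
\newcommand{\Eput}{E^{\mathrm{put}}}
\newcommand{\Esch}{E^{\mathrm{sch}}}
\newcommand{\Lr}{\mathcal{L}_r}
\DeclareMathOperator{\tr}{tr}

\title{Error Bounds at Every Order for Scalar and Matrix\\ Polynomial Optimization over the Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

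\begin{document}
\maketitle

\begin{abstract}
Let $p$ be a polynomial of degree $m$ on $Q:=[0,1]^n$, with real or symmetric matrix coefficients. We prove that the Putinar type relaxation of any even degree $r\ge m$ finds the minimum of $p$ (of its least eigenvalue) with an error of at most $\sinh^2\bigl(\frac m4\log(1+110\,n/r)\bigr)$ times the range of $p$. In particular, the relative error of the first relaxation is bounded in terms of $n$ alone. For $3\le m\le r\le c\,nm$, where $c>0$ is an absolute constant, the argument of $\sinh$ is optimal up to a constant factor, already for scalar polynomials. For matrix polynomials of unrestricted size we find the exact exponent: when $m$ is fixed and $r=n^{o(1)}$, the worst relative error is $n^{m/2+o(1)}$. Thus no fixed level of the hierarchy improves the exponent in the classical factor $\sqrt n$ for the matrix cube problem. The examples come from translations on a punctured torus, and all lower bounds also hold for Schm\"udgen type representations. The exact exponent in the scalar case remains open.
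\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $p$ be an $n$-variate polynomial of degree $m$ whose coefficients are real symmetric $N\times N$ matrices, and let $Q:=[0,1]^n$. We study the problem of computing
\begin{equation}
\label{eq:pop}
\pmin:=\min_{\xb\in Q}\lambda_{\min}(p(\xb))\:,
\end{equation}
and we put $\pmax:=\max_{\xb\in Q}\lambda_{\max}(p(\xb))$. For $N=1$ this is polynomial optimization over the hypercube. For $m=1$ it is the matrix cube problem of robust optimization~\cite{BN}. Both are NP-hard. Lower bounds for~\eqref{eq:pop} are given by the hierarchy of Lasserre~\cite{Las}, which rests on the Positivstellensatz of Putinar~\cite{Put} and was extended to matrices by Scherer and Hol~\cite{SH}.

De Klerk and Laurent~\cite{dKL} and Magron~\cite{Mag} sought error bounds for this hierarchy that are explicit in $n$, $m$ and the order $r$. The behavior as $r\to\infty$ is now understood. However, the known convergence rates apply only when $r$ is at least of order $nm^2$, and the relaxation then has size exponential in $n$. Here we treat all orders, down to the first one.

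\subsection{Preliminaries}

Let $\Sy^N_d[\xb]$ be the space of symmetric $N\times N$ matrix polynomials of total degree at most $d$, and let $\|p\|$ be the maximum over $Q$ of the operator norm of $p$. A sum of squares (SOS) is a sum of terms $V^TV$, where $V$ is a real matrix polynomial. The hypercube is described by $g_i:=x_i(1-x_i)$, $i=1,\dots,n$.

Throughout, $m\ge1$ and the order $r\ge m$ is an even integer. The truncated preordering $T_r(\gb)$ consists of the sums $\sum_{J\subseteq\{1,\dots,n\}}\sigma_J\prod_{i\in J}g_i$ in which each $\sigma_J$ is SOS and each term has degree at most $r$. The truncated quadratic module $M_r(\gb)$ is obtained by allowing only $|J|\le1$. Define
\[
\pput:=\sup\{\mu: p-\mu I\in M_r(\gb)\}\:,\qquad \psch:=\sup\{\mu: p-\mu I\in T_r(\gb)\}\:.
\]
The worst relative error is
\[
\Eput_N(n,m,r):=\sup\Bigl\{\frac{\pmin-\pput}{\pmax-\pmin}\;:\;p\in\Sy^N_m[\xb],\ \pmax>\pmin\Bigr\}\:.
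\]
We define $\Esch_N\le\Eput_N$ in the same way, and the index $\infty$ stands for the supremum over $N$. For $\xi\in\Z^n$ we write $|\xi|:=\sum_i|\xi_i|$. Logarithms are natural, and $c,C$ denote positive absolute constants which may change from line to line.

\subsection{Known error bounds}

The bound of~\cite{Mag} decays like $1/\log r$. It assumes a conjecture from~\cite{dKL} on the representation of $x_1\cdots x_n$ at the lowest order; see~\cite{Pol} for recent work on that conjecture. Laurent and Slot~\cite{LS} obtained the rate $1/r^2$ for the preordering. For the quadratic module, Baldi and Slot~\cite{BS} obtained $1/r$, and Gribling, de Klerk and Vera~\cite{GKV} obtained $\log^3r/r^2$. The optimal rate for fixed $n$ and $m$ was announced, with formal proofs, by Taveira Blomenhofer et al.

\begin{theorem}[from {\cite[Theorems 2.10 and 2.12]{TB}}]
\label{th:known}
For $r$ large in terms of $n$ and $m$, one has $\Eput_1(n,m,r)\le C_{n,m}/r^4$. The exponent $4$ is optimal for $n=2$, $m=4$.
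\end{theorem}

Low orders have been studied for scalar forms of fixed degree. Approximation ratios of order $(n/r)^{m/2-1}$ are known on the sphere~\cite{BGGLT} and, for cubic forms, on the Boolean cube~\cite{HKPT}. The standard lower bounds come from random instances~\cite{Gri,Sch,KMOW} and have order $(n/r)^{m/4-1/2}$, up to logarithms. We know of no earlier example, scalar or matrix, whose exponent exceeds $m/4$ at every fixed order.

For the matrix cube problem, the basic relaxation of~\cite{BN} loses a factor $\sqrt n$ in the worst case~\cite{PSS}. This is attained by anticommuting matrices. That example does not survive in the SOS hierarchy, because the square of such a pencil is scalar.

\subsection{Error bounds at every order}

Our main result is the following.

\begin{theorem}
\label{th:main}
There are absolute constants $c,C>0$ such that the following statements hold for all $n,m\ge1$ and all even $r\ge m$.
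\begin{enumerate}[label={(\roman*)}]
\item For every matrix size $N$,
\[
\Eput_N(n,m,r)\le\sinh^2\Bigl(\frac m4\log\Bigl(1+\frac{110\,n}{r}\Bigr)\Bigr)\qquad\text{and}\qquad \Eput_N(n,m,r)\le10^{5n}\:.
\]
\item If $m\ge3$ and $r\le c\,nm$, then
\[
\Esch_1(n,m,r)\ge\sinh^2\Bigl(c\,m\log\Bigl(1+\frac nr\Bigr)\Bigr)\:.
\]
\item One has
\[
1+2\,\Esch_\infty(n,m,r)\ge\Bigl(\sqrt n\;r^{-C}e^{-C\sqrt{\log n}}\Bigr)^m\:.
\]
Moreover, for fixed $m$, $r$ and $\eta>0$ and all large $n$, there is a size $N$, bounded by a polynomial in $n$, such that $\Esch_N(n,m,r)\ge n^{m/2-\eta}$.
\end{enumerate}
\end{theorem}

By (i) and (ii), the error $E$ of either hierarchy, for scalars or for matrices of unrestricted size, satisfies
\[
\log(1+2E)=\Theta\bigl(m\log(1+n/r)\bigr)\qquad\text{for }3\le m\le r\le c\,nm\:,
\]
with absolute implied constants. For instance, when $m\ge n$ and $n$ is large, the first relaxation has error $e^{\Theta(n)}$, whatever the degree. The assumption $m\ge3$ is needed for scalars, since the error is $O(\log n)$ when $m=2$~\cite{NRT}. By (i) and (iii), both hierarchies satisfy
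\[
E_\infty(n,m,r)=n^{m/2+o(1)}\qquad\text{for fixed $m$ and }r=n^{o(1)}\:.
\]
We do not determine this exponent for $N=1$. Statement (iii) shows that no argument which remains valid for matrix coefficients of all sizes can bring it below $m/2$.

For $r\ge28nm$, statement (i) gives $\Eput_N\le1050\,(nm/r)^2$. Hence, if $\pmin>0$, then $p\in M_r(\gb)$ as soon as $r\ge33\,nm\sqrt{\pmax/\pmin}$. For scalar polynomials with $n,m$ fixed and $r\to\infty$, Theorem~\ref{th:known} is stronger. Table~\ref{table:main} collects the upper bounds.

\begin{table}[!htbp]
\centering\small
\renewcommand{\arraystretch}{1.45}
\caption{Upper bounds on $\pmin-\pput$, up to absolute constants. Here $R:=\pmax-\pmin$, $\|p\|_{\rm coef}$ is a weighted maximum of the coefficients, and $\|p\|_{\rm cheb}$ is the $\ell_1$ norm of the Chebyshev coefficients.}
\label{table:main}
\medskip
\begin{tabular}{l|c|c|c}
\hline
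Source & Size & The bound requires at least & Error\\
\hline\hline
\cite{Mag} (conditional) & $N=1$ & $r\ge\max(m,2^n)$ & $m^3n^{m+1}\|p\|_{\rm coef}/\log r+R/r$\\
\cite{BS} & $N=1$ & $r\gtrsim m^2n\log n$ & $R\,m^2n\log n/r$\\
\cite{GKV} & $N=1$ & $r/\log r\gtrsim m^2n^2$ & $\|p\|_{\rm cheb}\,m^2n^3\log^3r/r^2$\\
\cite{TB} & $N=1$ & $r\ge r_{n,m}$ & $R\,C_{n,m}/r^4$\\
\hline
Theorem~\ref{th:main} & any $N$ & $r\ge m$ & $R\sinh^2\bigl(\frac m4\log(1+110n/r)\bigr)$\\
\hline
\end{tabular}
\end{table}

The proof occupies Sect.~\ref{sec:proof}. As in~\cite{dKL,Mag}, the bound at higher orders is deduced from a statement about the lowest order. We prove such a statement for all polynomials, and we replace Bernstein approximation by composition with a Chebyshev polynomial. This step refines the device of taking powers of $p$, used in~\cite{Bar,BGGLT}. For (ii), the same step is applied to the examples of Grigoriev~\cite{Gri} and Schoenebeck~\cite{Sch}.

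Statement (iii) needs a different construction. We use unitary translations on a discrete torus which commute except at one puncture. They recall Voiculescu's almost commuting unitaries~\cite{Voi} and the Aharonov--Bohm effect~\cite{AB}. The relaxation sees only short words in these translations, so it loses only the cost of avoiding the puncture. This cost is small because a point of the plane has zero capacity. A genuine vector also pays for the phase picked up around the puncture. Tensor products turn this difference into a power of $n$.

\section{Proof of the main result}
\label{sec:proof}

We substitute $x_i=(1+\cos\theta_i)/2$, so that $g_i=\frac14\sin^2\theta_i$. The degree of a trigonometric polynomial $\sum_\xi\hat V(\xi)e^{\ii\xi\cdot\theta}$ is the largest $|\xi|$ with $\hat V(\xi)\ne0$. Polynomials in $\xb$ correspond, with the same degree, to trigonometric polynomials that are even in each variable. A basis is given by $\chi_\alpha:=\prod_i\cos(\alpha_i\theta_i)$, $\alpha\in\N^n$. Integrals over angles use the uniform probability measure.

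A real trigonometric matrix polynomial has \emph{type $0$} if it is even in each variable. It has \emph{type $k$} if it is odd in $\theta_k$ and even in the other variables, in which case it is $\sin\theta_k$ times a polynomial in $\xb$. Thus $M_r(\gb)$ consists of the sums of terms $V^TV$, where $\deg V\le r/2$ and $V$ has one of these types.

Let $\Lr$ be the cone of linear forms on $\Sy_r^N[\xb]$ that are nonnegative on $M_r(\gb)$. Suppose that $V,W$ have the same type and degree at most $r/2$, and that $V^TW$ is symmetric. Then every $L\in\Lr$ satisfies the Cauchy--Schwarz inequality
\begin{equation}
\label{eq:cs}
L(V^TW)^2\le L(V^TV)\,L(W^TW)\:.
\end{equation}

\subsection{The lowest order}

\begin{lemma}
\label{le:tele}
For each $i$, let $f_i$ be a scalar SOS in the variable $x_i$, with $f_i\le1$ on $[0,1]$. Let $V$ be a matrix polynomial with $\sum_i\deg f_i+2\deg V\le r$. Then $L(f_1\cdots f_nV^TV)\le L(V^TV)$ for all $L\in\Lr$.
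\end{lemma}

\begin{proof}
By the Markov--Luk\'acs theorem, $1-f_i=\sigma+g_i\sigma'$ with $\sigma,\sigma'$ SOS and both terms of degree at most $\deg f_i$. Multiply the identity $1-\prod_if_i=\sum_i(1-f_i)\prod_{j<i}f_j$ by $V^TV$.
\end{proof}

\begin{lemma}
\label{le:split}
Let $q\in\Sy^N_{r/2}[\xb]$ and $|\alpha|+\deg q\le r$. Then $L(\chi_\alpha q)^2\le L(I)\,L(q^2)$ for all $L\in\Lr$.
\end{lemma}

\begin{proof}
Choose $k$ and a decomposition $\alpha_k=s+t$ in $\N$ such that $\alpha_1+\dots+\alpha_{k-1}+s=\min(|\alpha|,r/2)$. Put $A:=\prod_{i<k}\cos(\alpha_i\theta_i)$ and $B:=\prod_{i>k}\cos(\alpha_i\theta_i)$. Then
\[
\chi_\alpha q=(A\cos s\theta_k)(Bq\cos t\theta_k)-(A\sin s\theta_k)(Bq\sin t\theta_k)\:.
\]
All four factors have degree at most $r/2$. The first two have type $0$ and the last two have type $k$. We apply~\eqref{eq:cs} to each product, and then the Cauchy--Schwarz inequality in $\R^2$. This gives $L(\chi_\alpha q)^2\le L(A^2I)L(B^2q^2)$, and Lemma~\ref{le:tele} concludes the proof.
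\end{proof}

For constant $q$ and $|\alpha|\le r$, this gives $|L(\chi_\alpha q)|\le\|q\|L(I)$. Hence $I$ is an interior point of the closure of the convex cone $M_r(\gb)$, and so of $M_r(\gb)$ itself. By duality, $\pput=\min\{L(p):L\in\Lr,\ L(I)=1\}$. For fixed $n$ and $N$, define
\[
K(m,r):=\max\{L(p)\;:\;p\in\Sy^N_m[\xb],\ \|p\|\le1,\ L\in\Lr,\ L(I)=1\}\ \ge1\:.
\]
Normalizing $p$ so that $\pmin=-1$ and $\pmax=1$, we obtain
\begin{equation}
\label{eq:EK}
\Eput_N(n,m,r)\le\tfrac12\bigl(K(m,r)-1\bigr)\:.
\end{equation}

For an integer $s\ge1$, let $F_s(t):=\bigl(\frac{\sin(st/2)}{s\sin(t/2)}\bigr)^2$. Then $0\le F_s\le1=F_s(0)$, and the Fej\'er kernel $sF_s$ has Fourier coefficients $(1-|\xi|/s)_+$. The next lemma treats polynomials whose degree is small in every variable.

\begin{lemma}
\label{le:base}
Let $h$ be a symmetric matrix polynomial of degree at most $s$ in each variable, where $s\ge1$ and $6ns\le r$. Then $|L(h)|\le14^{n/2}\|h\|L(I)$ for all $L\in\Lr$.
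\end{lemma}

\begin{proof}
Define
\[
\phi(t,y):=1-(1-F_s(t-y))(1-F_s(t+y))\:,\qquad \delta(t,y):=1+2\sum_{j=1}^{3s}\cos jt\cos jy\:.
\]
Both functions are even in $t$ and in $y$. The first has degree at most $2s$ in each variable, and $\phi(t,t)=1$. Since $0\le\phi\le\min(1,F_s(t-y)+F_s(t+y))$, we have $\int\phi(t,y)^2dy\le2/s$. Also $\int\delta(t,y)^2dy=\delta(t,t)\le7s$.

Put $\Phi_y(\theta):=\prod_i\phi(\theta_i,y_i)$ and $D_y(\theta):=\prod_i\delta(\theta_i,y_i)$. For fixed $\theta$, the function $y\mapsto h(y)\Phi_y(\theta)$ is even and of degree at most $3s$ in each variable. The kernel $D$ reproduces such functions, so $h=\int h(y)\Phi_yD_y\,dy$. Moreover, $(\|h\|^2I-h(y)^2)\Phi_y^2$ is SOS for each $y$. By~\eqref{eq:cs} and the Cauchy--Schwarz inequality in $y$,
\[
L(h)^2\le\|h\|^2\,L\Bigl(\int\Phi_y^2\,dy\;I\Bigr)\,L\Bigl(\int D_y^2\,dy\;I\Bigr)\:.
\]
Each integral is a product of $n$ univariate SOS and has degree at most $6ns$. By Lemma~\ref{le:tele}, the last two factors are at most $(2/s)^nL(I)$ and $(7s)^nL(I)$.
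\end{proof}

We now reduce an arbitrary polynomial to this case. The reduction must not raise the total degree at all, since we allow $r=m$.

\begin{lemma}
\label{le:div}
Let $p\in\Sy^N_m[\xb]$, let $w\ge1$ be an integer and let $J:=\lfloor m/w\rfloor$. Then $p$ is a sum of at most $2^n\binom{J+2n}{2n}$ terms $\chi_\alpha q$, in each of which $q$ is symmetric, has degree at most $3w$ in each variable, and satisfies $\|q\|\le2^n\|p\|$ and $|\alpha|+\deg q\le m$.
\end{lemma}

\begin{proof}
First consider a univariate $f=\sum_{\xi\ge0}c_\xi\cos\xi t$. Put $S_*f:=f*(wF_w)$. For $j\ge0$ put
\[
f_j(t):=2\int f(y)\,e^{\ii(j+1)w(t-y)}\,wF_w(t-y)\,dy=\sum_{jw<\xi<(j+2)w}\bigl(1-|\xi/w-j-1|\bigr)\,c_\xi\,e^{\ii\xi t}\:.
\]
The triangular weights sum to one, so $f=S_*f+\sum_{j\ge0}\operatorname{Re}f_j$. For $\epsilon\in\{0,1\}$, let $S_{j,\epsilon}f:=\operatorname{Re}(e^{-\ii(j-\epsilon)wt}f_j)$. Each of the operators $S_*$ and $S_{j,\epsilon}$ has a real integral kernel whose $L^1$ norm in $y$ is at most $2$.

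Let $u_l:=\sum_{k=0}^l\cos((l-2k)wt)=\sin((l+1)wt)/\sin(wt)$, with $u_{-1}:=0$. The Chebyshev recurrence gives, for $j\ge1$,
\[
\cos((\gamma+jw)t)=u_{j-1}\cos((\gamma+w)t)-u_{j-2}\cos(\gamma t)\:.
\]
Applying this with $\gamma=\xi-jw$, we get
\[
f=S_*f+S_{0,0}f+\sum_{j\ge1}\bigl(u_{j-1}S_{j,1}f-u_{j-2}S_{j,0}f\bigr)\:.
\]
Expand each $u_l$ as a sum of $l+1$ cosines. The identity operator becomes a sum of terms $\pm\cos(at)\,S$ with $a\in\N$. Each term has a level $j$, the first two having level $0$, and at most $2(j+1)$ terms have level $j$. For such a term, either $S\cos(\xi t)=0$, or else $\xi\ge jw$ and $S\cos(\xi t)$ is a multiple of $\cos(\xi't)$ with $0\le\xi'\le3w$ and $a+\xi'\le\xi$.

Now apply this decomposition to $p$ in each variable. Every nonzero term has the stated properties, and its levels satisfy $j_1+\dots+j_n\le J$. The number of such terms is at most $\sum_{|j|\le J}\prod_i2(j_i+1)=2^n\binom{J+2n}{2n}$.
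\end{proof}

\begin{theorem}
\label{th:first}
For every even $r\ge m$, one has $K(m,r)\le(8\cdot10^4)^n$ and $2K(m,r)\le(1+55n/m)^{m/2}$.
\end{theorem}

\begin{proof}
Let $p$ and $L$ attain $K:=K(m,r)$, and put $u:=m/n$.

Suppose that $u\ge36$. Apply Lemma~\ref{le:div} with $w:=\lfloor u/36\rfloor$, so that $J\le72n$. For each term, Lemma~\ref{le:split} and Lemma~\ref{le:base} with $s=6w$ give $|L(\chi_\alpha q)|\le L(q^2)^{1/2}\le14^{n/4}2^n$. Since $\binom{74n}{2n}\le(37e)^{2n}$, we get
\[
K\le\bigl(4\cdot14^{1/4}(37e)^2\bigr)^n\le(8\cdot10^4)^n\:.
\]
As $(1+36/u)^{u/36}\ge2$, it follows that $2K\le2^{18n}\le(1+36/u)^{m/2}$.

Suppose that $u<36$. Write $p=\sum_\alpha p_\alpha\chi_\alpha$, and let $\nu(\alpha)$ be the number of nonzero entries of $\alpha$. Then $\sum_\alpha2^{-\nu(\alpha)}p_\alpha^2=\int p^2\preceq I$. By Lemma~\ref{le:split},
\[
K^2\le\Bigl(\sum_\alpha L(p_\alpha^2)^{1/2}\Bigr)^2\le\sum_{|\alpha|\le m}2^{\nu(\alpha)}\le z^{-m}\Bigl(\frac{1+z}{1-z}\Bigr)^n\qquad(0<z<1)\:.
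\]
The choice $z=u/(u+2)$ gives $K^2\le(1+2/u)^m(1+u)^n\le(37e^2)^n$, and so the first bound. Next, $e^t\le1+(e-1)t$ on $[0,1]$, so $(1+u)^{1/u}\le\min(3,1+7/u)$. Hence $K^{2/m}\le1+13/u$. Finally $4^{1/m}\le\min(4,1+3/u)$, because $m\ge\max(1,u)$. Therefore $(2K)^{2/m}\le1+55/u$.
\end{proof}

\subsection{Higher orders}

Let $\tau_k$ be the Chebyshev polynomial of degree $k$, so that $\tau_k(\cosh s)=\cosh ks$. If $\|p\|\le1$, then $\|\tau_k(p)\|\le1$.

\begin{lemma}
\label{le:amp}
Let $L\in\Lr$ with $L(I)=1$, and suppose that $L(p)=\cosh s$ for some $s\ge0$. Let $k$ be equal to $1$ or to a positive even integer, with $k\deg p\le r$. Then $L(\tau_k(p))\ge\cosh ks$.
\end{lemma}

\begin{proof}
Assume that $k$ is even and put $t_0:=\cosh s\ge1$. The polynomial $\tau_k$ attains its minimum over $\R$ at $\cos(\pi/k)$, and it is convex and increasing to the right of this point. Hence its tangent at $t_0$ lies below it on all of $\R$. Thus $\tau_k(t)-\tau_k(t_0)-\tau_k'(t_0)(t-t_0)$ is a sum of squares of polynomials of degree at most $k/2$. Substitute $p$ for $t$ and apply $L$.
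\end{proof}

For real $a\ge1$, let $k(a)$ be the largest element of $\{1,2,4,6,\dots\}$ that does not exceed $a$. Note that $k(a)>a/2$.

\subsection{Scalar examples}

We call $\Lambda:\{\xi\in\Z^n:|\xi|\le r\}\to\R^{N\times N}$ a \emph{moment function of order $r$} if $\tr\Lambda(0)=1$ and there are real matrices $X_\beta$ such that
\[
\Lambda(\gamma-\beta)=X_\gamma^TX_\beta\qquad\text{for }|\beta|,|\gamma|\le r/2\:.
\]
We then put $L_\Lambda(F):=\sum_\xi\tr(\hat F(\xi)\Lambda(\xi))$.

\begin{lemma}
\label{le:mom}
The form $L_\Lambda$ is nonnegative on $T_r(\gb)$, and $L_\Lambda(I)=1$. If $p\in\Sy^N_m[\xb]$ and $\|p\|\le1$, then $1+2\Esch_N(n,m,r)\ge L_\Lambda(p)$.
\end{lemma}

\begin{proof}
Every element of $T_r(\gb)$ is a sum of terms $V^*V$, with $V$ a trigonometric matrix polynomial of degree at most $r/2$. For such a term, $L_\Lambda(V^*V)$ is the squared Frobenius norm of $\sum_\gamma\hat V(\gamma)X_\gamma^T$. For the last claim we may assume that $L_\Lambda(p)>1$, so that $p$ is not a constant multiple of $I$. The polynomial $-p$ has minimum at least $-1$ and range at most $2$, while its relaxation has value at most $-L_\Lambda(p)$.
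\end{proof}

The next lemma is the construction of~\cite{Gri,Sch}. We include the proof to have uniform parameters.

\begin{lemma}
\label{le:xor}
There is a constant $0<c_0\le2^{-10}$ with the following property. For every even $s$ with $4\le s\le c_0n$, there are a multilinear cubic form $f=\sum_Sf_S\prod_{i\in S}z_i$ and a real function $\lambda$ on the subsets of $\{1,\dots,n\}$ of size at most $s$, such that $|f|\le1$ on $[-1,1]^n$ and
\[
\lambda(\emptyset)=1\:,\qquad\bigl(\lambda(S\triangle S')\bigr)_{|S|,|S'|\le s/2}\succeq0\:,\qquad\sum_Sf_S\lambda(S)\ge(n/s)^{1/10}\:.
\]
\end{lemma}

\begin{proof}
Let $\Delta:=\lfloor c_1(n/s)^{1/4}\rfloor$. We first choose $c_1$ small, and then $c_0$ small. Draw $\Delta n$ triples $S_j$ and signs $b_j$, uniformly and independently. For $t\le4s$, the probability that some $t$ of the triples cover at most $7t/4$ indices is at most
\[
\binom{\Delta n}{t}\binom{n}{\lfloor7t/4\rfloor}\Bigl(\frac{7t}{4n}\Bigr)^{3t}\le\bigl(C\Delta(t/n)^{1/4}\bigr)^t\le4^{-t}\:.
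\]
By Hoeffding's inequality, $f:=(3n\sqrt\Delta)^{-1}\sum_jb_j\prod_{i\in S_j}z_i$ exceeds $1$ in modulus at some vertex with probability at most $2^{n+1}e^{-9n/2}<1/2$. Fix an outcome that avoids all these events. By multilinearity, $|f|\le1$ on $[-1,1]^n$.

For a set $A$ of labels $j$, let $\partial A$ be the symmetric difference of the $S_j$, $j\in A$. If $0<|A|\le4s$, more than $2\cdot\frac74|A|-3|A|$ indices are covered exactly once, so $|\partial A|>|A|/2$. For $|S|\le s$, put $\lambda(S):=\prod_{j\in A}b_j$ if $S=\partial A$ for some $A$ with $|A|\le4s$, and $\lambda(S):=0$ otherwise. Such an $A$ has size at most $2s$. It is therefore unique, and the symmetric difference of two such sets has size at most $4s$.

It follows that $\lambda(S\triangle S')\ne0$ defines an equivalence relation on the sets of size at most $s/2$, and that $\lambda(S\triangle S'')=\lambda(S\triangle S')\lambda(S'\triangle S'')$ within a class. So the matrix is block diagonal, with positive semidefinite blocks of rank one. Finally, $\sum_Sf_S\lambda(S)=\sqrt\Delta/3\ge(n/s)^{1/10}$.
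\end{proof}

\begin{lemma}
\label{le:lift}
Let $s$ be as in Lemma~\ref{le:xor} and let $w$ be a positive integer with $3w\le r\le ws/2$. Then there are a scalar polynomial $p$ of degree at most $3w$ and a moment function $\Lambda$ of order $r$, with $\|p\|\le1$ and $L_\Lambda(p)\ge(n/s)^{1/10}$.
\end{lemma}

\begin{proof}
Let $p:=f(\cos w\theta_1,\dots,\cos w\theta_n)$. Put $\Lambda(w\zeta):=\lambda(\{i:\zeta_i\text{ odd}\})$ for $\zeta\in\Z^n$, and $\Lambda:=0$ outside $w\Z^n$. Then $L_\Lambda(p)=\sum_Sf_S\lambda(S)$.

The matrix $(\Lambda(\gamma-\beta))$ splits into blocks indexed by the cosets of $w\Z^n$. In each coset, choose a representative $\beta^0$ with entries in $[-w/2,w/2]$. If $\beta=\beta^0+w\zeta$ and $\zeta_i\ne0$, then $|\beta_i|\ge w/2$. So for $|\beta|\le r/2$ the set $S_\beta:=\{i:\zeta_i\text{ odd}\}$ has size at most $r/w\le s/2$. The block equals $(\lambda(S_\gamma\triangle S_\beta))$, which is positive semidefinite.
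\end{proof}

\subsection{Matrix examples}

The following lemma provides the building block. The point is that the loss in (b) is smaller than the gain in (c) by a factor of order $h$, which is at our disposal.

\begin{lemma}
\label{le:torus}
Let $h\ge1$ and $\ell:=4r\lceil e^h\rceil$. There are unitary matrices $U_1,U_2$ and a real diagonal matrix $\Psi_0$, of size $3\ell^2$, with $\tr\Psi_0^2=1$ and the following properties. Write $\mathcal U:=\{U_1,U_1^{-1},U_2,U_2^{-1}\}$.
\begin{enumerate}[label={(\alph*)}]
\item If $Y,Y'$ are words of length at most $r$ in $\mathcal U$, with the same total exponents of $U_1$ and of $U_2$, then $Y\Psi_0=Y'\Psi_0$.
\item There is $\rho\ge e^{-C/(h\ell^2)}$ such that $\tr(U\Psi_0U^*\Psi_0)=\rho$ and $\tr(U\Psi_0U\Psi_0)=0$ for all $U\in\mathcal U$.
\item The matrix $H:=\frac14\sum_{U\in\mathcal U}U\otimes U^*$ has norm at most $1-3/(64\ell^2)$.
\end{enumerate}
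\end{lemma}

\begin{proof}
Let $\omega:=e^{2\pi\ii/3}$, and let $a_1,a_2$ be the $3\times3$ clock and shift unitaries, so that $a_1a_2=\omega a_2a_1$. Let $B:=(\Z/\ell\Z)^2$, and let $(\delta_u)_{u\in B}$ be the standard basis of $\C^B$. On $\C^B\otimes\C^3$ define
\[
U_j(\delta_u\otimes y):=\begin{cases}\delta_{u+e_j}\otimes a_jy&\text{if }u_j=-1\:,\\ \delta_{u+e_j}\otimes y&\text{otherwise.}\end{cases}
\]
Thus $U_j$ is a translation which applies $a_j$ on crossing the seam $u_j=-\frac12$. The puncture is the point $(-\frac12,-\frac12)$ where the two seams meet. Let $d(u)$ be the distance from $u$ to the puncture, for the maximum norm on $\R^2/\ell\Z^2$, and put
\[
\psi(u):=\min\bigl\{1,\ \max\{0,\ h^{-1}\log(d(u)/r)\}\bigr\}\:.
\]
Let $\Psi_0$ be multiplication by $\psi$, scaled so that $\tr\Psi_0^2=1$.

(a) If $\psi(u)\ne0$, then one of the two seams is at distance more than $r$ from $u$. A path of length at most $r$ starting at $u$ can cross only the other seam. It therefore picks up a power of a single matrix $a_j$. The exponent is the signed number of crossings, which depends only on $u$ and on the total displacement.

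(b) The second trace vanishes because translation by $2e_j$ has no fixed point. By symmetry, the first trace equals
\[
\rho:=\frac{\sum_u\psi(u)\psi(u+e_1)}{\sum_u\psi(u)^2}=1-\frac{\sum_u(\psi(u+e_1)-\psi(u))^2}{2\sum_u\psi(u)^2}\:.
\]
Half of the rows $u_2=\text{const}$ are at distance at least $\ell/4\ge re^h$ from the puncture, and $\psi=1$ on them. Hence $\sum_u\psi(u)^2\ge\ell^2/2$ and $\rho\ge1/2$. For each $t\in\frac12+\N$, at most $8t$ points have $d(u)=t$. At such a point $|\psi(u+e_1)-\psi(u)|\le C/(ht)$, and this difference vanishes unless $r-1\le t\le re^h+1$. The sum of $1/t$ over this range is at most $Ch$. So the sum of the squared differences is at most $C/h$, and $1-\rho\le C/(h\ell^2)$. Together with $\rho\ge1/2$, this proves (b).

(c) Put $V_j:=U_j\otimes U_j^*$. Since $U_j^\ell=I\otimes a_j$ and $a_1^*a_2^*=\omega a_2^*a_1^*$, we have $V_1^\ell V_2^\ell=\omega^2V_2^\ell V_1^\ell$. The matrix $H$ is Hermitian. Let $v$ be a unit eigenvector with eigenvalue $\epsilon(1-\delta)$, where $\epsilon=\pm1$ and $1-\delta=\|H\|$. Then $\sum_j\|V_jv-\epsilon v\|^2=4\delta$, so $\|V_j^\ell v-\epsilon^\ell v\|\le2\ell\sqrt\delta$. Hence both $V_1^\ell V_2^\ell v$ and $V_2^\ell V_1^\ell v$ lie within $4\ell\sqrt\delta$ of $v$. It follows that $\sqrt3=|\omega^2-1|\le8\ell\sqrt\delta$.
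\end{proof}

We use one external estimate, due to Aubrun~\cite[Lemma 5]{Aub}. For unitary matrices $W_1,\dots,W_n$ of size $D$, with $n,D\ge2$, let
\[
Z:=\sup_{y,z}\sum_{i=1}^n|\langle y,W_iz\rangle|^2\:,
\]
where $y,z$ range over unit vectors. Then, for independent uniform signs $\epsilon_i$,
\begin{equation}
\label{eq:aub}
\mathbb E\,\sup_{y,z}\Bigl|\sum_{i=1}^n\epsilon_i|\langle y,W_iz\rangle|^2\Bigr|\le C(\log D)^{5/2}(\log n)^{1/2}\,Z^{1/2}\:.
\end{equation}

\begin{theorem}
\label{th:pencil}
Let $n\ge2$ and $h\ge1$. There are a size $N$ with $\log N\le(re^h)^C\log n$, a polynomial $p\in\Sy_1^N[\xb]$ with $\|p\|\le1$, and a moment function $\Lambda$ of order $r$, such that
\[
L_\Lambda(p)\ge n^{1/2-C/h}\,(re^h)^{-C}(\log n)^{-3}\:.
\]
\end{theorem}

\begin{proof}
We keep the notation of Lemma~\ref{le:torus}. Put $k:=\lceil22\ell^2\log n\rceil$ and $D:=(3\ell^2)^k\ge n$. Let $W$ be the tensor product of $k$ independent uniform elements of $\mathcal U$, and let $W_1,\dots,W_n$ be independent copies of $W$. Put $A_i:=(W_i+W_i^*)/2$ and
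\[
P:=\sum_{i=1}^n(2x_i-1)A_i=\sum_{i=1}^n\cos\theta_i\;A_i\:.
\]

We first bound $\|P\|$, starting from a partial transposition estimate of the kind used in~\cite{Mon}. Up to a reordering of the factors, $\mathbb E[W\otimes W^*]=H^{\otimes k}$. By (c), for all unit vectors $y,z$,
\[
\mathbb E|\langle y,Wz\rangle|^2=\bigl\langle y\otimes z,\ \mathbb E[W\otimes W^*]\,(z\otimes y)\bigr\rangle\le\|H\|^k\le1/n\:.
\]
The standard symmetrization inequality, \eqref{eq:aub} and Jensen's inequality now give
\[
\mathbb EZ\le1+C(\log D)^3(\mathbb EZ)^{1/2}\:.
\]
So we may fix an outcome with $Z\le C(\log D)^6$. For this outcome,
\begin{equation}
\label{eq:true}
\|P\|\le\sup_y\sum_i|\langle y,W_iy\rangle|\le\sqrt{nZ}\le C\sqrt n\,(\log D)^3\:.
\end{equation}

Next we construct the moment function. Let $\Psi:=\Psi_0^{\otimes k}$, and for $|\xi|\le r$ put
\[
X_\xi:=W_1^{\xi_1}\cdots W_n^{\xi_n}\Psi\:,\qquad\Lambda(\xi):=X_\xi^*\Psi\:.
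\]
Consider a word $Y$ of length at most $r$ in the $W_i^{\pm1}$, with vector of total exponents $\xi$. Applying (a) in each tensor factor gives $Y\Psi=X_\xi$. Hence $X_\gamma^*X_\beta=\Lambda(\gamma-\beta)$ for $|\beta|,|\gamma|\le r/2$. Also $\tr\Lambda(0)=1$. By (b),
\begin{equation}
\label{eq:pseudo}
\sum_\xi\tr\bigl(\hat P(\xi)\Lambda(\xi)\bigr)=\sum_i\tr(A_i\Psi A_i\Psi)=\frac n2\,\rho^k\ge\frac12\,n^{1-C/h}\:.
\end{equation}

Finally, view $\C^D$ as $\R^{N}$ with $N:=2D$. Adjoints become transposes, operator norms are unchanged, and real parts of traces are doubled. So $\Lambda/2$ is a moment function of order $r$, and its value on $P$ is given by~\eqref{eq:pseudo}. Take $p:=P/\|P\|$. The result follows from~\eqref{eq:true}, since $\log N\le(re^h)^C\log n$.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:main}.}
(i) Write $K(m,r)=\cosh s$ with $s\ge0$, and let $k:=k(r/m)$, so that $r/2<km\le r$. Lemma~\ref{le:amp} and Theorem~\ref{th:first} give
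\[
e^{ks}\le2\cosh ks\le2K(km,r)\le\Bigl(1+\frac{55n}{km}\Bigr)^{km/2}\le\Bigl(1+\frac{110n}{r}\Bigr)^{km/2}\:.
\]
By~\eqref{eq:EK}, $\Eput_N\le\sinh^2(s/2)$, which proves the first bound. The second follows directly from~\eqref{eq:EK} and Theorem~\ref{th:first}.

\smallskip
(ii) Assume that $3\le m\le r\le c_0nm/24$, which forces $c_0n\ge24$. Put $w:=\lceil4r/(c_0n)\rceil$. We choose $s$ for Lemma~\ref{le:lift}, and write $\kappa:=(n/s)^{1/10}$.

If $w=1$, take $s:=2r$. Since $n/r\ge4/c_0$, we have $\log\kappa\ge\frac1{20}\log(1+n/r)$.

If $w\ge2$, take for $s$ the largest even integer not exceeding $c_0n$. Then $s\ge c_0n/2\ge2r/w$ and $\kappa\ge2$. Moreover $w\le8r/(c_0n)$, so that $3w\le m$ and $w\log(1+n/r)\le8/c_0$.

In both cases Lemma~\ref{le:lift} applies, $3w\le m$, and $\log\kappa\ge c\,w\log(1+n/r)$. Let $p$ and $\Lambda$ be given by that lemma, and let $k:=k(m/(3w))>m/(6w)$. The polynomial $\tau_k(p)$ has degree at most $m$ and norm at most $1$. Since $\kappa\ge\cosh(\log\kappa)$, Lemmas~\ref{le:amp} and~\ref{le:mom} give
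\[
1+2\Esch_1(n,m,r)\ge L_\Lambda(\tau_k(p))\ge\cosh(k\log\kappa)\ge\cosh\bigl(c\,m\log(1+n/r)\bigr)\:.
\]
This proves (ii), after decreasing $c$.

\smallskip
(iii) If $n<2m$, then $\sqrt n\le r$ and the first inequality is trivial. Otherwise let $n':=\lfloor n/m\rfloor\ge\max(2,n/(2r))$, and let $p_0,\Lambda_0$ be given by Theorem~\ref{th:pencil} for $n'$ variables. Choose $m$ disjoint groups $\xb^{(1)},\dots,\xb^{(m)}$ of $n'$ variables, and put
\[
p:=p_0(\xb^{(1)})\otimes\dots\otimes p_0(\xb^{(m)})\:,\qquad\Lambda(\xi):=\Lambda_0(\xi^{(1)})\otimes\dots\otimes\Lambda_0(\xi^{(m)})\:.
\]
Then $\deg p\le m$ and $\|p\|\le1$. Tensoring the matrices $X_\beta$ shows that $\Lambda$ is a moment function of order $r$, and $L_\Lambda(p)=L_{\Lambda_0}(p_0)^m$. By Lemma~\ref{le:mom}, the choice $h:=1+\sqrt{\log n'}$ gives the first inequality. For the second, take the constant value $h:=1+2Cm/\eta$, with $C$ as in Theorem~\ref{th:pencil}. The size of $p$ is then polynomial in $n$, and $L_\Lambda(p)\ge3n^{m/2-\eta}+1$ for all large $n$, where we may assume that $\eta<1/2$. This concludes the proof. \qed

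\end{document}
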